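\documentclass{scrartcl}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\scprd}[1]{\left\langle #1 \right\rangle}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{df}[thm]{Definition}

\title{The weak limit property of linear systems: growth bounds and counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

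\begin{document}

\maketitle

\begin{abstract}
\small\noindent
We determine how far a linear system on a Banach space, with $L^p$ inputs and continuous trajectories, can be from weak input-to-state stability if it is stable for input zero and has the weak limit property. These two properties guarantee weak input-to-state stability only for $p=1$. For $p=\infty$ they force the norms of the input maps to be $O(\log t)$. For $1<p<\infty$ they force these norms to be $o(t^{\theta_p}\log^2 t)$ along a sequence of times, where $\theta_p=(p-1)/(p(p+1))$. Counterexamples with a scalar input show that the order $\log t$ and the exponent $\theta_p$ are optimal. For $p=\infty$ and complex Hilbert state and input spaces, we also characterize the systems in question and identify their optimal limit gain as an $H^\infty$ norm.
\end{abstract}

\section{Introduction}

This paper is concerned with the weak limit property of linear systems
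\begin{align*}
x'=Ax+Bu(t),\qquad u\in L^p([0,\infty),U),
\end{align*}
where $A$ generates a semigroup on a Banach space $X$ and $B$ is an admissible control operator. The state at time $t$ is $\phi(t,x_0,u)=\e^{At}x_0+\Phi_tu$, and we assume throughout that it is continuous in $t$. The weak limit property requires that
\begin{align}\label{eq:lim}
\inf_{t\ge0}\norm{\phi(t,x_0,u)}\le\ol\gamma(\norm u_p)
\end{align}
for all $x_0$ and $u$, with a comparison function $\ol\gamma$. With a limit superior in place of the infimum, \eqref{eq:lim} becomes the weak asymptotic gain property. A system that has the latter property and is uniformly globally stable is called weakly input-to-state stable.
\smallskip

For ordinary differential equations with bounded inputs, Sontag and Wang~\cite{SoWa} proved that~\eqref{eq:lim} and the stability of the undisturbed system already imply input-to-state stability. Mironchenko and Wirth~\cite{MiWi} obtained infinite-dimensional versions of this theorem in terms of uniform variants of~\eqref{eq:lim}. For the non-uniform properties, Schmid~\cite{Sc} established the following two criteria for weak input-to-state stability:
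\begin{itemize}
\item uniform global stability and the weak limit property (Theorem~3.1 of~\cite{Sc}, see also Remark~5 of~\cite{MiWi});
\item for linear systems as above, zero-input uniform local stability and the weak asymptotic gain property (Proposition~5.2 of~\cite{Sc}).
\end{itemize}
Each criterion weakens one half of the definition, and the question arises whether both halves can be weakened at once. The counterexamples of these papers do not decide this: those of~\cite{MiWi} are nonlinear, and Example~5.1 of~\cite{Sc} relies on an incomplete input space.
\smallskip

In the present paper, we answer this question and quantify the answer. Call a system \emph{limit stable} if it is zero-input uniformly locally stable and has the weak limit property. A limit stable linear system is weakly input-to-state stable precisely if $\norm{\Phi_t}$ is bounded in $t$, so the growth of $\norm{\Phi_t}$ measures the gap between the two notions. Zero-input stability alone gives $\norm{\Phi_t}=O(t^{1-1/p})$, and hence there is no gap for $p=1$. We show that there is a gap for every other $p$, and we determine its size.
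\begin{itemize}
\item For $p=\infty$, every limit stable linear system satisfies
\begin{align}\label{eq:intro-log}
\norm{\Phi_t}=O(\log t)\qquad(t\to\infty)
\end{align}
(Theorem~\ref{thm:log}). This order is attained, even with a scalar input (Example~\ref{ex:scalar}).
\item For $1<p<\infty$, every limit stable linear system satisfies
\begin{align}\label{eq:intro-p}
\liminf_{t\to\infty}\frac{\norm{\Phi_t}}{t^{\theta_p}\log^2t}=0,
\qquad\text{where}\qquad \theta_p:=\frac{p-1}{p(p+1)}
\end{align}
(Theorem~\ref{thm:p}). Conversely, for every positive function $\eps(t)\to0$ there is a limit stable system, with bounded self-adjoint $A$ and a scalar input, such that $\norm{\Phi_t}\ge\eps(t)t^{\theta_p}$ for all large $t$ and $\norm{\Phi_t}\ge\eps(t)t^{1-1/p}$ along a sequence of times tending to infinity (Example~\ref{ex:p}).
\end{itemize}
So the exponent $\theta_p$ is exact, and the limit inferior in~\eqref{eq:intro-p} cannot be replaced by a limit. For square-integrable inputs the exponent is $1/6$. We do not know whether the factor $\log^2t$ can be dropped.
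\smallskip

If $p=\infty$ and $X,U$ are complex Hilbert spaces, more can be said. Limit stability then holds if and only if the semigroup is strongly stable and $(z-A)^{-1}B$ is bounded on the right half-plane, and the supremum $\gamma_*$ of its norm is the optimal linear gain in~\eqref{eq:lim} (Theorem~\ref{thm:char}). If, in addition, the semigroup is contractive, then~\eqref{eq:intro-log} takes the form $\norm{\Phi_t}\le\frac12\gamma_*\log t+O(1)$ with the best possible constant $\frac12$. If moreover $U$ is finite-dimensional, the optimal order drops to $\sqrt{\log t}$ (Theorem~\ref{thm:hilbert} and Examples~\ref{ex:transport} and~\ref{ex:diag}).
\smallskip

We are not aware of earlier growth bounds derived from the weak limit property, but several lines of work are related. The role of $\sup_t\norm{\Phi_t}$ for strongly stable systems was clarified in~\cite{NaSc}, and optimal asymptotic gains of linear systems are studied in~\cite{Ka}. Boundedness of $(z-A)^{-1}B$ is the $L^\infty$ version of the Weiss resolvent condition, which is known not to imply $L^\infty$-admissibility~\cite{JaScZw}. For $L^2$-admissibility, the gap left by the resolvent condition is examined in~\cite{Zw}, \cite{Ha}. Finally, the proofs of~\eqref{eq:intro-log} and~\eqref{eq:intro-p} require a single input that keeps the state large at \emph{all} times. Results of this type for general operator sequences $(T_n)$ follow from Ball's plank theorem~\cite{Ba}, see~\cite{MuVr}. On Banach spaces they assume $\sum_n\norm{T_n}^{-1}<\infty$, which never holds for $T_n=\Phi_n$ when the semigroup is bounded. We use instead a sign selection argument (Lemma~\ref{lm:relay}), by which one functional of the state is built up while another one is prevented from decreasing.
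\smallskip

The paper is organized as follows. Section~\ref{sect:2} fixes the setting, and Section~\ref{sect:3} contains the characterization on Hilbert spaces. Sections~\ref{sect:4} and~\ref{sect:5} treat the cases $p=\infty$ and $1<p<\infty$. Each of them presents the counterexamples first and the matching bounds afterwards.
\smallskip

We write $\R_0^+:=[0,\infty)$, $\lambda$ for Lebesgue measure, and $q$ for the exponent conjugate to $p$. The class $\mathcal K$ consists of the continuous strictly increasing functions $\R_0^+\to\R_0^+$ that vanish at $0$. Spaces are real or complex unless specified. The symbols $X_{-1}$ and $A_{-1}$ denote the extrapolation space of $A$ and the extrapolated generator~\cite{EnNa}.

\section{Setting and definitions}\label{sect:2}

\subsection{Linear systems with inputs}

We work with the class of systems from Propositions~4.3 and~5.2 of~\cite{Sc}.

\begin{df}
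Let $X,U$ be Banach spaces, $p\in[1,\infty]$ and $\mathcal U:=L^p(\R_0^+,U)$. Suppose $A$ generates a strongly continuous semigroup on $X$ and $B\in L(U,X_{-1})$ is such that, for every $u\in\mathcal U$,
\begin{align*}
\Phi_tu:=\int_0^t\e^{A_{-1}(t-s)}Bu(s)\d s\qquad(t\in\R_0^+)
\end{align*}
is a continuous $X$-valued function of $t$. Then $\mathfrak S=(X,\mathcal U,\phi)$ with $\phi(t,x_0,u):=\e^{At}x_0+\Phi_tu$ is called a \emph{linear system with $L^p$ inputs}.
\end{df}

Every $B\in L(U,X)$ meets this requirement, and all our examples are of this kind. The input maps $\Phi_t\colon\mathcal U\to X$ are bounded by the closed graph theorem, $\Phi_tu$ depends only on $u|_{[0,t]}$, and
\begin{align}\label{eq:comp}
\Phi_{t+s}u=\e^{As}\Phi_tu+\Phi_s(u(\cdot+t)).
\end{align}
In particular, $t\mapsto\norm{\Phi_t}$ is non-decreasing and
\begin{align}\label{eq:dyadic}
\norm{\Phi_{2^n}}\le\norm{\Phi_1}+\sum_{j=0}^{n-1}\big\|\e^{A2^j}\Phi_{2^j}\big\|\qquad(n\in\N).
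\end{align}
If $M:=\sup_{t\ge0}\norm{\e^{At}}$ is finite, then~\eqref{eq:comp} and H\"older's inequality give
\begin{align}\label{eq:trivial}
\norm{\Phi_t}\le M\norm{\Phi_1}\lceil t\rceil^{1/q}.
\end{align}
In that case the semigroup is contractive for the norm
\begin{align}\label{eq:renorm}
\norm x_0:=\sup_{t\ge0}\norm{\e^{At}x},\qquad\text{which satisfies}\qquad\norm x\le\norm x_0\le M\norm x.
\end{align}

\subsection{Stability and limit concepts}

Items (i) to (iv) below are taken from~\cite{MiWi} and~\cite{Sc}, and item (v) is an abbreviation.

\begin{df}
A linear system $\mathfrak S$ with $L^p$ inputs
\begin{itemize}
\item[(i)] is \emph{uniformly globally stable} iff there are $\ul\sigma,\ul\gamma\in\mathcal K$ with $\norm{\phi(t,x_0,u)}\le\ul\sigma(\norm{x_0})+\ul\gamma(\norm u_p)$ for all $t$, $x_0$, $u$;
\item[(ii)] is \emph{zero-input uniformly locally stable} iff such an estimate holds for $u=0$, all $t$, and all $x_0$ in a neighborhood of $0$;
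\item[(iii)] has the \emph{weak limit property} iff~\eqref{eq:lim} holds for some $\ol\gamma\in\mathcal K$ and all $x_0$, $u$, and the \emph{weak asymptotic gain property} iff the same is true with $\limsup_{t\to\infty}$ in place of $\inf_{t\ge0}$;
\item[(iv)] is \emph{weakly input-to-state stable} iff it is uniformly globally stable and has the weak asymptotic gain property;
\item[(v)] is \emph{limit stable} iff it is zero-input uniformly locally stable and has the weak limit property.
\end{itemize}
The \emph{limit gain} of $\mathfrak S$ is
\begin{align*}
\gamma_*:=\sup_{\norm u_p\le1}\ \liminf_{t\to\infty}\norm{\Phi_tu}\in[0,\infty].
\end{align*}
\end{df}

\begin{lm}\label{lm:basic}
Suppose $\mathfrak S$ is a linear system with $L^p$ inputs.
\begin{itemize}
\item[(i)] $\mathfrak S$ is weakly input-to-state stable if and only if $\e^{A\cdot}$ is strongly stable and $\sup_t\norm{\Phi_t}<\infty$.
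\item[(ii)] $\mathfrak S$ is limit stable if and only if $\e^{A\cdot}$ is strongly stable and $\gamma_*<\infty$. If this is the case and $p<\infty$, then $\gamma_*=0$.
\end{itemize}
\end{lm}

\begin{proof}
By linearity, zero-input uniform local stability means that the semigroup is bounded, and strongly stable semigroups are bounded. Assertion~(i) is now immediate from the definitions. (It is also contained in Proposition~2.7 of~\cite{NaSc} combined with Proposition~4.3 of~\cite{Sc}.)

Let $\mathfrak S$ be limit stable. Then~\eqref{eq:lim} with $u=0$ gives $\inf_t\norm{\e^{At}x_0}=0$ for all $x_0$, which for a bounded semigroup is strong stability. As in Lemma~2.5 of~\cite{Sc}, we now restart the system at a time $s$. Applying~\eqref{eq:lim} to the initial state $\Phi_su$ and the input $u(\cdot+s)$, we get
\begin{align*}
\inf_{t\ge s}\norm{\Phi_tu}\le\ol\gamma(\norm{u(\cdot+s)}_p).
\end{align*}
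Letting $s\to\infty$ yields $\gamma_*\le\ol\gamma(1)$, and $\gamma_*=0$ if $p<\infty$. Conversely, strong stability and $\gamma_*<\infty$ give $\liminf_{t\to\infty}\norm{\phi(t,x_0,u)}\le\gamma_*\norm u_p$ and hence limit stability.
\end{proof}

By~\eqref{eq:trivial}, the two notions coincide for $p=1$. Note also that if $\norm{\Phi_t}$ is unbounded, then by the uniform boundedness principle some input produces an unbounded trajectory.

\section{Characterization of limit stability on Hilbert spaces}\label{sect:3}

We start with bounded inputs on Hilbert spaces. For a bounded semigroup we set
\begin{align*}
G(z):=(z-A_{-1})^{-1}B\in L(U,X)\quad(\Re z>0)\qquad\text{and}\qquad\norm G_\infty:=\sup_{\Re z>0}\norm{G(z)}.
\end{align*}
Item~(ii) below says that a limit stable system obeys an input-to-state estimate outside an exponentially small proportion of times.

\begin{thm}\label{thm:char}
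Suppose $\mathfrak S$ is a linear system with $L^\infty$ inputs and $X,U$ are complex Hilbert spaces. Then $\mathfrak S$ is limit stable if and only if one, and then both, of the following conditions hold.
\begin{itemize}
\item[(i)] $\e^{A\cdot}$ is strongly stable and $\norm G_\infty<\infty$.
\item[(ii)] $\e^{A\cdot}$ is strongly stable and there is a $c>0$ such that for all $x_0\in X$, $u\in\mathcal U$, $T>0$ and $n\in\N$
\begin{align*}
\lambda\big(\big\{t\in[0,T]:\norm{\phi(t,x_0,u)}>\norm{\e^{At}x_0}+nc\norm u_\infty\big\}\big)\le4^{-n}T.
\end{align*}
\end{itemize}
In this case, $\gamma_*=\norm G_\infty$ and
\begin{align}\label{eq:L2}
\int_0^T\norm{\Phi_tu}^2\d t\le\norm G_\infty^2\int_0^T\norm{u(t)}^2\d t\qquad(u\in\mathcal U,\ T>0).
\end{align}
\end{thm}

\begin{proof}
We first show that limit stability implies~(i) with $\norm G_\infty\le\gamma_*$. Strong stability holds by Lemma~\ref{lm:basic}, and it carries over to $X_{-1}$. Fix a unit vector $v\in U$ and $\omega\in\R$, and put $u(s):=\e^{\ii\omega s}v$ and $y_t:=\e^{-\ii\omega t}\Phi_tu$. Then
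\begin{align*}
(\ii\omega-A_{-1})y_t=Bv-\e^{-\ii\omega t}\e^{A_{-1}t}Bv\longrightarrow Bv\qquad(t\to\infty)
\end{align*}
in $X_{-1}$. Along a suitable sequence of times tending to infinity, $y_t$ converges weakly in $X$ to some $y$ with $\norm y\le\gamma_*$. Since $A_{-1}\in L(X,X_{-1})$, we obtain $(\ii\omega-A_{-1})y=Bv$ and thus
\begin{align*}
G(\sigma+\ii\omega)v=y-\sigma\int_0^\infty\e^{-(\sigma+\ii\omega)t}\e^{At}y\d t\qquad(\sigma>0).
\end{align*}
The right-hand side has norm at most $(1+M)\gamma_*$ and, by strong stability, tends to $y$ as $\sigma\to0$. So for every unit vector $x$, the function $\scprd{G(\cdot)v,x}$ is bounded and holomorphic on the right half-plane, with boundary values of modulus at most $\gamma_*$. Being the Poisson integral of these values, it is bounded by $\gamma_*$.
\smallskip

We now assume~(i) and prove~\eqref{eq:L2} and~(ii). For~\eqref{eq:L2} we may suppose that $u$ vanishes after time $T$. Then $t\mapsto\Phi_tu$ is bounded, with Laplace transform $G(z)\hat u(z)$. Plancherel's theorem on the lines $\Re z=\sigma$, followed by $\sigma\to0$, gives~\eqref{eq:L2}. Dividing~\eqref{eq:L2} by $T$ and letting $T\to\infty$, we also get $\gamma_*\le\norm G_\infty$.

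To obtain~(ii) we iterate in the manner of John and Nirenberg~\cite{JoNi}. Choose $c>2M\norm G_\infty$, let $\norm u_\infty\le1$, and set
\begin{align*}
f(t):=\norm{\Phi_tu}_0\qquad\text{and}\qquad\Omega_n:=\{t\in(0,T):f(t)>nc\}\qquad(n\in\N_0).
\end{align*}
If $(s,s')$ is a component of the open set $\Omega_n$, then $f(s)\le nc$. So by~\eqref{eq:comp} and~\eqref{eq:renorm}, every $t\in\Omega_{n+1}\cap(s,s')$ satisfies $\norm{\Phi_{t-s}(u(\cdot+s))}>c/M$. By~\eqref{eq:L2} and Chebyshev's inequality, these times have measure at most $(s'-s)/4$. Consequently $\lambda(\Omega_n)\le4^{-n}T$, and~(ii) follows by linearity.
\smallskip

Finally, (ii) with $x_0=0$ and $n=1$ yields $\gamma_*\le c$ and hence limit stability.
\end{proof}

\section{Limit stability and its relation to weak input-to-state stability for bounded inputs}\label{sect:4}

In this section, $p=\infty$.

\subsection{Some counterexamples}

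We give three limit stable systems that are not weakly input-to-state stable. Each of them is extremal for one of the bounds in Section~\ref{sect:4.2}. The first two are built on the left-translation semigroup, as is Example~5.1 of~\cite{Sc}.

\begin{ex}\label{ex:transport}
Let $X:=U:=L^2(\R_0^+,\C)$, $\e^{At}f:=f(\cdot+t)$ and $(Bv)(\zeta):=v(\zeta)/(1+\zeta)$. This is the transport equation
\begin{align*}
\partial_tx(t,\zeta)=\partial_\zeta x(t,\zeta)+\frac{u(t,\zeta)}{1+\zeta}.
\end{align*}
We claim that the system is limit stable with $\gamma_*\le2$ and that $\norm{\Phi_t}=\log(1+t)$.

The semigroup is contractive and strongly stable, and
\begin{align*}
|(G(z)v)(\zeta)|\le\int_\zeta^\infty\frac{|v(r)|}r\d r\qquad(\Re z>0).
\end{align*}
By the dual form of Hardy's inequality, the right-hand side has $L^2$ norm at most $2\norm v$. So the first claim follows from Theorem~\ref{thm:char}. Since $\norm{\e^{Ar}B}=1/(1+r)$, we have $\norm{\Phi_t}\le\log(1+t)$. On the other hand, the input with $u(t-r):=h^{-1/2}\chi_{[r,r+h]}$ for $r\in[0,t]$, extended by zero, has norm $1$ and produces
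\begin{align*}
(\Phi_tu)(\zeta)=h^{-1/2}\chi_{[0,h]}(\zeta)\int_0^t\frac{\d r}{1+\zeta+r}.
\end{align*}
Letting $h\to0$ proves the second claim. $\blacktriangleleft$
\end{ex}

\begin{ex}\label{ex:scalar}
Let $X$ be the space of continuous functions $\R_0^+\to\R$ vanishing at infinity, with the supremum norm and the strongly stable contraction semigroup $\e^{At}f:=f(\cdot+t)$. Let $U:=\R$ and $Bv:=vb$, where
\begin{align*}
b(\zeta):=\frac{\sin\log(1+\zeta)}{1+\zeta}.
\end{align*}
Then $(\Phi_tu)(\zeta)=\int_0^tb(\zeta+r)u(t-r)\d r$. Evaluating at $\zeta=0$, we see that
\begin{align*}
\norm{\Phi_t}\ge\int_0^t|b(r)|\d r=\int_0^{\log(1+t)}|\sin s|\d s\ge\frac2\pi\log(1+t)-2.
\end{align*}
We now show that the system is limit stable. For all $r,r'>0$ we have
\begin{align}\label{eq:CZ}
|b(r)|\le\frac1r,\qquad|b'(r)|\le\frac2{r^2},\qquad\bigg|\int_r^{r'}b(s)\d s\bigg|\le2.
\end{align}
Fix $T>0$ and $u\in\mathcal U$, regard $u\chi_{[0,T]}$ as a function $w$ on $\R$, and put
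\begin{align*}
w^*(t):=\sup_{\zeta>0}\frac1\zeta\int_0^\zeta|w(t-r)|\d r,\qquad
w^{**}(t):=\sup_{\zeta>0}\bigg|\int_\zeta^\infty b(r)w(t-r)\d r\bigg|.
\end{align*}
The map $w\mapsto w^*$ is bounded for the norm of $L^2(\R)$ by the Hardy--Littlewood theorem. So is $w\mapsto w^{**}$, because the maximal truncated convolution operator of a kernel satisfying the size, smoothness and cancellation conditions~\eqref{eq:CZ} is bounded on $L^2(\R)$ (Section~5.4 of~\cite{Gr}; we extend $b$ by zero to the negative axis).

For $\zeta>0$, the first two inequalities in~\eqref{eq:CZ} give
\begin{align*}
\big|b(\zeta+r)-b(r)\chi_{(\zeta,\infty)}(r)\big|\le2\min\{1/\zeta,\zeta/r^2\}\qquad(r>0).
\end{align*}
The right-hand side is non-increasing in $r$ and has integral $4$. Hence $\norm{\Phi_tu}\le4w^*(t)+w^{**}(t)$ for $t\le T$. It follows that $\int_0^T\norm{\Phi_tu}^2\d t\le CT\norm u_\infty^2$ with $C$ independent of $T$ and $u$, so that $\gamma_*<\infty$. $\blacktriangleleft$
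\end{ex}

\begin{ex}\label{ex:diag}
Let $X:=\ell^2(\N,\C)$ and $U:=\C$, and consider
\begin{align*}
x_j'=(-2^{-j}+\ii j)x_j+2^{-j}u\qquad(j\in\N).
\end{align*}
The semigroup is contractive and strongly stable. Every component of $G(z)$ has modulus at most $1$, and $|\Im z-j|\ge1/2$ for all $j$ with at most one exception. Thus $\norm G_\infty^2\le1+4\sum_j4^{-j}$, and the system is limit stable by Theorem~\ref{thm:char}.

Let $t:=4^k$. Define $u(t-r):=\e^{-\ii jr}$ for $r\in[2^j,2^{j+1})$ and $k\le j<2k$, and let $u:=0$ elsewhere. For such $j$, the $j$th component of $\Phi_tu$ is
\begin{align*}
2^{-j}\int_0^t\e^{(-2^{-j}+\ii j)r}u(t-r)\d r.
\end{align*}
The interval $[2^j,2^{j+1})$ contributes $\e^{-1}-\e^{-2}>1/5$. On each of the other $k-1$ intervals the integrand oscillates with a non-zero integer frequency, so each contributes at most $2^{1-k}$ in modulus. Therefore $\norm{\Phi_{4^k}}\ge\sqrt k/5$ for large $k$, whence
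\begin{align*}
\liminf_{t\to\infty}\norm{\Phi_t}/\sqrt{\log t}>0.\qquad\blacktriangleleft
\end{align*}
\end{ex}

\subsection{Some positive results}\label{sect:4.2}

We now show that nothing worse than logarithmic growth can occur. The idea is to keep the state large forever by repeating an input whose effect is large and long-lived. The difficulty is that a new input may temporarily cancel the effect of the earlier ones, and the next lemma shows how to avoid this. We state it for all $p$ and with an additional time shift $a$, which will be needed in Section~\ref{sect:5}.

\begin{lm}\label{lm:relay}
Suppose $\mathfrak S$ is a linear system with $L^p$ inputs, $p\in[1,\infty]$, and $\e^{A\cdot}$ is contractive. Let $a\ge0$, $h,c,c',r>0$ and $x_0\in X$ satisfy
\begin{align*}
\big\|\e^{A(a+h)}x_0\big\|>c\qquad\text{and}\qquad r\,\big\|\e^{A(a+h)}\Phi_h\big\|>4c'.
\end{align*}
Then there is an input $u$ supported in $[0,h]$ with $\norm u_p\le r$ such that
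\begin{align}\label{eq:relay}
\big\|\e^{Aa}\phi(t,x_0,u)\big\|\ge c\quad(t\in[0,h])
\qquad\text{and}\qquad
\big\|\e^{A(a+h)}\phi(h,x_0,u)\big\|>c'.
\end{align}
\end{lm}

\begin{proof}
Choose $v\in\mathcal U$ with $\norm v_p\le r$ and real-linear functionals $f_1,f_2\colon X\to\R$ of norm at most $1$ such that
\begin{align*}
\delta:=f_1\big(\e^{A(a+h)}x_0\big)-c>0\qquad\text{and}\qquad f_2\big(\e^{A(a+h)}\Phi_hv\big)>4c'.
\end{align*}
The function
\begin{align*}
g(t):=f_1\big(\e^{Aa}\Phi_h(v\chi_{[0,t)})\big)=f_1\big(\e^{A(a+h-t)}\Phi_tv\big)
\end{align*}
is continuous on $[0,h]$. So there is a partition $0=t_0<\dots<t_n=h$ with $|g(t)-g(t_{i-1})|\le\delta$ for $t\in[t_{i-1},t_i]$. Set $v_i:=\pm v\chi_{[t_{i-1},t_i)}$, with the sign chosen in such a way that
\begin{align}\label{eq:sign}
f_1\big(\e^{Aa}\Phi_hv_i\big)\ge0.
\end{align}
The numbers $\beta_i:=f_2(\e^{A(a+h)}\Phi_hv_i)$ satisfy $\sum_i|\beta_i|>4c'$. Taking for $I$ either $\{i:\beta_i>0\}$ or $\{i:\beta_i<0\}$, we therefore have $|\sum_{i\in I}\beta_i|>2c'$. Put $u_1:=\sum_{i\in I}v_i$, so that $\norm{u_1}_p\le r$.

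Both $u=0$ and $u=u_1$ satisfy the first inequality in~\eqref{eq:relay}. Indeed, by contractivity,
\begin{align*}
\big\|\e^{Aa}\phi(t,x_0,u)\big\|\ge f_1\big(\e^{A(a+h-t)}\phi(t,x_0,u)\big)=c+\delta+f_1\big(\e^{Aa}\Phi_h(u\chi_{[0,t)})\big).
\end{align*}
In the last term, the subintervals completed by time $t$ give non-negative contributions by~\eqref{eq:sign}, and the current one contributes at least $-\delta$.

Finally, the two vectors $\e^{A(a+h)}\phi(h,x_0,u)$ with $u\in\{0,u_1\}$ are more than $2c'$ apart. So one of them has norm greater than $c'$.
\end{proof}

The second conclusion in~\eqref{eq:relay} has the same form as the hypothesis on $x_0$, and therefore the lemma can be iterated.

\begin{thm}\label{thm:log}
Suppose $\mathfrak S$ is a limit stable linear system with $L^\infty$ inputs, and let $M:=\sup_t\norm{\e^{At}}$. Then $\norm{\e^{Ah}\Phi_h}\le4M\gamma_*$ for every $h>0$, and
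\begin{align*}
\norm{\Phi_t}\le\norm{\Phi_1}+4M\gamma_*\lceil\log_2t\rceil\qquad(t\ge1).
\end{align*}
\end{thm}

\begin{proof}
By~\eqref{eq:dyadic}, only the first estimate needs proof. Passing to the norm~\eqref{eq:renorm} does not decrease $\norm{\e^{Ah}\Phi_h}$ and increases $\gamma_*$ at most by the factor $M$. So we may assume that the semigroup is contractive, and also that $\e^{Ah}\Phi_h\ne0$.

Let $0<c<\norm{\e^{Ah}\Phi_h}/4$ and choose $x_0$ with $\norm{\e^{Ah}x_0}>c$. Apply Lemma~\ref{lm:relay} with $a=0$, $r=1$ and $c'=c$ successively on the intervals $[nh,(n+1)h]$, $n\in\N_0$. This yields an input $u$ with $\norm u_\infty\le1$ and $\norm{\phi(t,x_0,u)}\ge c$ for all $t\ge0$. Since $\e^{At}x_0\to0$, we conclude that $\gamma_*\ge c$, as required.
\end{proof}

On Hilbert spaces, the estimate can be refined.

\begin{thm}\label{thm:hilbert}
In the situation of Theorem~\ref{thm:log}, suppose that $X,U$ are complex Hilbert spaces. Then
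\begin{align}\label{eq:half}
\norm{\Phi_t}\le\norm{\Phi_1}+M\gamma_*\Big(1+\frac12\log t\Big)\qquad(t\ge1).
\end{align}
If, in addition, $\e^{A\cdot}$ is contractive and $d:=\dim U<\infty$, then
\begin{align}\label{eq:sqrt}
\norm{\Phi_t}\le\norm{\Phi_1}+\gamma_*\sqrt{d\log t}\qquad(t\ge1).
\end{align}
\end{thm}

\begin{proof}
Recall that $\gamma_*=\norm G_\infty$. Fix $t\ge1$ and $u$ with $\norm u_\infty\le1$. By~\eqref{eq:comp} we have $\norm{\Phi_tu}\le\norm{\Phi_1}+\norm y$, where
\begin{align*}
y:=\e^A\Phi_{t-1}u=\int_1^t\e^{A_{-1}r}Bu(t-r)\d r.
\end{align*}

As a first step, we prove~\eqref{eq:half}. Let $w(t-r):=r^{-1/2}u(t-r)$ for $r\in[1,t]$ and $w:=0$ elsewhere. Let $\kappa(s):=1$ for $s<1$ and $\kappa(s):=1/(2\sqrt s)$ for $s\ge1$, so that $\int_0^r\kappa(s)\d s=\sqrt r$ for $r\ge1$. Fubini's theorem in $X_{-1}$ gives
\begin{align*}
y=\int_0^t\kappa(s)\int_s^t\e^{A_{-1}r}Bw(t-r)\d r\d s=\int_0^t\kappa(s)\,\e^{As}\Phi_{t-s}w\d s.
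\end{align*}
By the Cauchy--Schwarz inequality and~\eqref{eq:L2},
\begin{align*}
\norm y\le M\Big(1+\frac14\log t\Big)^{1/2}\gamma_*(\log t)^{1/2}\le M\gamma_*\Big(1+\frac12\log t\Big).
\end{align*}

From now on, let the semigroup be contractive. As a second step, we show that every $b\in X$ with $\sup_{\Re z>0}\norm{(z-A)^{-1}b}\le\gamma_*$ satisfies
\begin{align}\label{eq:weighted}
\int_0^\infty r\,\big|\big\langle\e^{Ar}b,x\big\rangle\big|^2\d r\le\gamma_*^2\norm x^2\qquad(x\in X).
\end{align}
This is a weighted admissibility estimate of the kind studied in~\cite{Wy}, \cite{JaPaPoWy}. We give a direct proof based on the translation model of Lax and Phillips~\cite{LaPh}.

Equip $D(A)$ with the non-negative form $-\scprd{Ax,x'}-\scprd{x,Ax'}$. Factoring out its null space and completing, we obtain a Hilbert space $Y$ and a canonical map $C\colon D(A)\to Y$, which is bounded for the graph norm. For $x\in D(A)$ we have $\|C\e^{As}x\|^2=-\frac{\mathrm d}{\mathrm ds}\|\e^{As}x\|^2$. So by strong stability, $\Psi x:=C\e^{A\cdot}x$ extends to a linear isometry $\Psi\colon X\to L^2(\R_0^+,Y)$. By density, for every $x\in X$ we have $\Psi\e^{As}x=(\Psi x)(\cdot+s)$, and $\Psi x$ has Laplace transform $C(z-A)^{-1}x$.

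Let $F$ be the Fourier transform of $\Psi x$, so that $\norm F_2^2=2\pi\norm x^2$. For $\sigma>0$ and $s,r\ge0$, Plancherel's theorem gives
\begin{align*}
k_\sigma(s,r)&:=\int_0^\infty\e^{-\sigma(\zeta+r)}\big\langle(\Psi\e^{As}b)(\zeta+r),(\Psi x)(\zeta)\big\rangle\d\zeta\\
&\phantom{:}=\frac1{2\pi}\int_\R\e^{\ii\omega r}\big\langle C\e^{As}(\sigma+\ii\omega-A)^{-1}b,F(\omega)\big\rangle\d\omega.
\end{align*}
Using Plancherel's theorem in $r$ and then the isometry of $\Psi$ in $s$, we obtain
\begin{align*}
\int_0^\infty\!\!\int_0^\infty|k_\sigma(s,r)|^2\d r\d s\le\frac1{2\pi}\int_\R\norm{(\sigma+\ii\omega-A)^{-1}b}^2\norm{F(\omega)}^2\d\omega\le\gamma_*^2\norm x^2.
\end{align*}
Since $k_\sigma(s,r)\to\langle\e^{A(s+r)}b,x\rangle$ as $\sigma\to0$, Fatou's lemma yields~\eqref{eq:weighted}.
\smallskip

As a last step, we prove~\eqref{eq:sqrt}. Let $e_1,\dots,e_d$ be an orthonormal basis of $U$. The operators $J_n:=n(n-A)^{-1}$ are contractions and converge strongly to the identity. For fixed $n$, the vectors $b_i:=nG(n)e_i$ satisfy $(z-A)^{-1}b_i=J_nG(z)e_i$, so~\eqref{eq:weighted} applies to them. Hence, for every unit vector $x$,
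\begin{align*}
|\scprd{J_ny,x}|\le\int_1^t\bigg(\sum_{i=1}^d\big|\big\langle\e^{Ar}b_i,x\big\rangle\big|^2\bigg)^{1/2}\d r\le\gamma_*\sqrt d\,\bigg(\int_1^t\frac{\d r}r\bigg)^{1/2}.
\end{align*}
It remains to let $n\to\infty$.
\end{proof}

Example~\ref{ex:scalar} shows that the order in Theorem~\ref{thm:log} is optimal even for a scalar input. In Example~\ref{ex:transport} we have $M=1$, $\gamma_*\le2$ and $\norm{\Phi_t}=\log(1+t)$, so the constant $1/2$ in~\eqref{eq:half} cannot be lowered. The order in~\eqref{eq:sqrt} is attained in Example~\ref{ex:diag}.

\section{Limit stability and its relation to weak input-to-state stability for $p$-integrable inputs}\label{sect:5}

In this section, $1<p<\infty$ and $\theta_p=\frac{p-1}{p(p+1)}=\frac1{q(p+1)}$. By Lemma~\ref{lm:basic}, every trajectory of a limit stable system now satisfies $\liminf_{t\to\infty}\norm{\phi(t,x_0,u)}=0$.

\subsection{A counterexample}

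In spite of this, the input maps can grow like a power of $t$.

\begin{ex}\label{ex:p}
Let $\eps\colon\R_0^+\to(0,\infty)$ be any function with $\eps(t)\to0$ as $t\to\infty$. We construct a limit stable system on $X:=\ell^2(\N,\R)$ with $U:=\R$, and times $\tau_n\to\infty$, such that
\begin{align}\label{eq:ex-p}
\norm{\Phi_t}\ge\eps(t)\,t^{\theta_p}\quad(t\ge\tau_1)
\qquad\text{and}\qquad
\norm{\Phi_{\tau_n}}\ge\eps(\tau_n)\,\tau_n^{1/q}\quad(n\in\N).
\end{align}
The system is
\begin{align*}
x_n'=-\frac1{\tau_n}x_n+b_nu\qquad(n\in\N).
\end{align*}
Put $b_1:=1$. Given $b_n$, choose $\tau_n\ge1$ so large that
\begin{align*}
\sup_{t\ge\tau_n}\eps(t)\le\frac{b_n}2,\qquad
b_n\tau_n\ge2b_{n-1}\tau_{n-1},\qquad
b_{n+1}:=(b_n\tau_n)^{1-p}\le\frac{b_n}2,
\end{align*}
where the second condition is omitted for $n=1$. Then $\tau_n$ increases to infinity, $B$ is bounded, and $A$ is bounded and self-adjoint with a strongly stable semigroup.

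We first verify limit stability. Let $T_n:=(b_n\tau_n)^p$, so that $T_n\to\infty$ and $b_{n+1}T_n=b_n\tau_n=T_n^{1/p}$. The $i$th component of $\Phi_tu$ is the convolution of $u$ with $r\mapsto b_i\e^{-r/\tau_i}$. Estimating the $\ell^2$ norm by the $\ell^1$ norm and using Young's inequality, we find for $\norm u_p\le1$ that
\begin{align*}
\bigg(\int_0^{T_n}\norm{\Phi_tu}^p\d t\bigg)^{1/p}\le\sum_{i\le n}b_i\tau_i+\sum_{i>n}b_iT_n\le2b_n\tau_n+2b_{n+1}T_n=4T_n^{1/p}.
\end{align*}
Thus $\gamma_*\le4$, and the system is limit stable by Lemma~\ref{lm:basic}.

We now verify~\eqref{eq:ex-p}. Testing the $i$th component with an input that is constant during the last $\min\{t,\tau_i\}$ units of time before $t$, and zero otherwise, we get
\begin{align*}
2\norm{\Phi_t}\ge b_i\min\{t,\tau_i\}^{1/q}\qquad(i\in\N).
\end{align*}
With $i=n$ and $t=\tau_n$, this gives the second part of~\eqref{eq:ex-p}. For $t\in[\tau_n,\tau_{n+1}]$, a weighted geometric mean of the bounds for $i=n$ and $i=n+1$ gives
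\begin{align*}
2\norm{\Phi_t}\ge\big(b_n\tau_n^{1/q}\big)^{\frac p{p+1}}\big(b_{n+1}t^{1/q}\big)^{\frac1{p+1}}=b_n^{\frac1{p+1}}t^{\theta_p}\ge b_nt^{\theta_p}\ge2\eps(t)\,t^{\theta_p},
\end{align*}
which is the first part. $\blacktriangleleft$
\end{ex}

\subsection{A positive result}

The exponent in this example cannot be increased by any choice of Banach spaces, semigroup and control operator.

\begin{thm}\label{thm:p}
Suppose $\mathfrak S$ is a limit stable linear system with $L^p$ inputs, where $1<p<\infty$. Then
\begin{align*}
\liminf_{t\to\infty}\frac{\norm{\Phi_t}}{t^{\theta_p}\log^2t}=0.
\end{align*}
\end{thm}

Unlike in Theorem~\ref{thm:log}, we cannot iterate Lemma~\ref{lm:relay} forever on one time scale, because the resulting input need not lie in $L^p$. We have to move on to longer and longer time scales, and the state must stay large during every transition.

\begin{proof}
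By~\eqref{eq:renorm} we may assume that the semigroup is contractive. For $j,k\in\N_0$ set
\begin{align*}
m_j:=\big\|\e^{A2^j}\Phi_{2^j}\big\|,\qquad E_j:=2^{j/p}m_j,\qquad E_k^*:=\max_{0\le j\le k}E_j.
\end{align*}
By~\eqref{eq:comp} we have $\e^{2Ah}\Phi_{2h}u=\e^{3Ah}\Phi_hu+\e^{2Ah}\Phi_h(u(\cdot+h))$. Contractivity and H\"older's inequality therefore give
\begin{align}\label{eq:doubling}
m_{j+1}\le2^{1/q}\big\|\e^{A2^{j+1}}\Phi_{2^j}\big\|\le2^{1/q}m_j
\qquad\text{and hence}\qquad E_{j+1}\le2E_j.
\end{align}

As a first step, we carry out one transition. Suppose that
\begin{align}\label{eq:trans-hyp}
1\le j<k,\qquad0<E_k=E_k^*\le2E_j,\qquad\big\|\e^{A2^j}x_0\big\|>1,
\end{align}
and write $h:=2^{j-1}$, $L:=2^k$ and $N:=L/h$. We claim that there is an input $u$ supported in $[0,h+L]$ such that
\begin{gather}
\norm u_p\le150\,k\,2^{k/p}/E_k,\label{eq:trans-cost}\\
\norm{\phi(t,x_0,u)}\ge1\quad(t\in[0,h+L])\qquad\text{and}\qquad\big\|\e^{A2^k}\phi(h+L,x_0,u)\big\|>1.\label{eq:trans-state}
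\end{gather}
This input will have the form $v\pm w$, where $w$ produces a long-lived state and $v$ keeps the state large in the meantime. By the definition of $m_k$, there is a $w$ supported in $[h,h+L]$ with
\begin{align}\label{eq:w}
\norm w_p\le2/m_k=2L^{1/p}/E_k\qquad\text{and}\qquad\big\|\e^{AL}\Phi_{h+L}w\big\|>1.
\end{align}
We extend $w$ by zero to negative times and measure its intermediate effect by
\begin{align*}
\rho_n:=\max_{t\in I_n}\big\|\e^{Ah}\Phi_tw\big\|,\qquad\text{where}\qquad I_n:=[nh,(n+1)h]\qquad(0\le n\le N).
\end{align*}
Note that $\rho_0=0$. For $t\in[0,h+L]$, the intervals $[t+h-2^{i+1},t+h-2^i)$ with $j-1\le i\le k$ form a partition of $[t+h-2L,t)\supset[0,t)$. Consequently,
\begin{align*}
\e^{Ah}\Phi_tw=\sum_{i=j-1}^k\e^{A2^i}\Phi_{2^i}\big(w(\cdot+t+h-2^{i+1})\big),
\end{align*}
and so
\begin{align*}
\rho_n\le\sum_{i=j-1}^km_i\norm{w\chi_{J_{i,n}}}_p\qquad\text{with}\qquad J_{i,n}:=\big[(n+1)h-2^{i+1},(n+2)h-2^i\big).
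\end{align*}
For fixed $i$, every point lies in at most $2^i/h+1\le2^{i+1}/h$ of the intervals $J_{i,n}$. Minkowski's inequality, the bound $E_i\le E_k$ and~\eqref{eq:w} thus yield
\begin{align}\label{eq:rho}
\bigg(\sum_{n=0}^N\rho_n^p\bigg)^{1/p}\le\Big(\frac2h\Big)^{1/p}\sum_{i=j-1}^kE_i\norm w_p\le2(k+1)(2N)^{1/p}.
\end{align}
Moreover, by~\eqref{eq:doubling} and~\eqref{eq:trans-hyp},
\begin{align}\label{eq:mu}
\mu:=\big\|\e^{2Ah}\Phi_h\big\|\ge2^{-1/q}m_j=\frac{E_j}{2h^{1/p}}\ge\frac{E_k}{4h^{1/p}}.
\end{align}
Put $c_n:=1+\rho_n$ for $0\le n\le N$ and $c_{N+1}:=1$. We apply Lemma~\ref{lm:relay} successively on $I_0,\dots,I_N$, with $a=h$, $c=c_n$, $c'=c_{n+1}$ and $r=5c_{n+1}/\mu$ on $I_n$. The iteration can be started because $\norm{\e^{2Ah}x_0}>1=c_0$. It produces an input $v$ supported in $[0,h+L]$ such that
\begin{align}\label{eq:v}
\big\|\e^{Ah}\phi(t,x_0,v)\big\|\ge1+\rho_n\qquad(t\in I_n,\ 0\le n\le N)
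\end{align}
and, by~\eqref{eq:rho} and~\eqref{eq:mu},
\begin{align*}
\norm v_p\le\frac5\mu\bigg(\sum_{n=1}^{N+1}c_n^p\bigg)^{1/p}\le\frac5\mu(2k+3)(2N)^{1/p}\le40(2k+3)\frac{L^{1/p}}{E_k}.
\end{align*}
Since $k\ge2$, both inputs $u=v\pm w$ satisfy~\eqref{eq:trans-cost}. By contractivity and~\eqref{eq:v}, both also satisfy
\begin{align*}
\norm{\phi(t,x_0,v\pm w)}\ge\big\|\e^{Ah}\phi(t,x_0,v)\big\|-\big\|\e^{Ah}\Phi_tw\big\|\ge1\qquad(t\in[0,h+L]).
\end{align*}
By~\eqref{eq:w}, the two vectors $\e^{AL}\phi(h+L,x_0,v\pm w)$ are more than $2$ apart. So for one of the signs the last inequality in~\eqref{eq:trans-state} holds as well, and the claim is proved.
\smallskip

As a second step, we show that
\begin{align}\label{eq:E}
\liminf_{k\to\infty}\frac{E_k^*}{k^2\,2^{k/p}}=0.
\end{align}
Assume to the contrary that $E_k^*\ge\delta k^22^{k/p}$ for some $\delta>0$ and all $k\ge k_0$, where $k_0\ge1$. Then there are infinitely many $k\ge k_0$ with $E_k>E_{k-1}^*$, and we list all of them as $k_1<k_2<\cdots$. If $j<k$ are consecutive members of this list, then~\eqref{eq:doubling} gives
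\begin{align*}
0<E_k^*=E_k\le2E_{k-1}^*=2E_j.
\end{align*}
Since $m_{k_1}>0$, there is an $x_0$ with $\|\e^{A2^{k_1}}x_0\|>1$. We can thus apply the first step to the pairs $(k_1,k_2),(k_2,k_3),\dots$ in turn, each time starting from the state just reached. Concatenating the resulting inputs, we obtain a function $u$ on $\R_0^+$ with
\begin{align*}
\norm u_p^p\le\sum_{n\ge2}\Big(\frac{150}{\delta k_n}\Big)^p<\infty
\qquad\text{and}\qquad\norm{\phi(t,x_0,u)}\ge1\quad(t\ge0).
\end{align*}
This is impossible, because the semigroup is strongly stable and $\gamma_*=0$ by Lemma~\ref{lm:basic}.
\smallskip

As a third and last step, we deduce the assertion. Let $t_k:=2^{k+k/p}$, so that $t_k^{\theta_p}=2^{k/(pq)}$. By~\eqref{eq:dyadic},
\begin{align*}
\norm{\Phi_{t_k}}\le\norm{\Phi_1}+\sum_{0\le j<k+k/p}m_j.
\end{align*}
From~\eqref{eq:doubling} and the definition of $E_k^*$ we get
\begin{align*}
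m_j\le\begin{cases}
2^{j/q}m_0&(0\le j\le k/p),\\
2^{-j/p}E_k^*&(k/p<j\le k),\\
2^{(j-k)/q}\,2^{-k/p}E_k^*&(k<j<k+k/p).
\end{cases}
\end{align*}
Summing the three geometric series and using $1/p-1/p^2=1/(pq)$, we arrive at
\begin{align*}
\norm{\Phi_{t_k}}\le C\,t_k^{\theta_p}\big(1+2^{-k/p}E_k^*\big)
\end{align*}
with $C$ independent of $k$. As $\log t_k$ is a constant multiple of $k$, the theorem follows from~\eqref{eq:E}.
\end{proof}

\begin{small}
\begin{thebibliography}{99}

\bibitem{Ba} K. Ball: The plank problem for symmetric bodies. Invent. Math. 104 (1991), 535--543.

\bibitem{EnNa} K.-J. Engel, R. Nagel: One-parameter semigroups for linear evolution equations. Springer, 2000.

\bibitem{Gr} L. Grafakos: Classical Fourier analysis. 3rd edition, Springer, 2014.

\bibitem{Ha} B. H. Haak: The Weiss conjecture and weak norms. arXiv:1206.5109.

\bibitem{JaPaPoWy} B. Jacob, J. R. Partington, S. Pott, A. Wynn: $\beta$-admissibility of observation and control operators for hypercontractive semigroups. arXiv:1512.08886.

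\bibitem{JaScZw} B. Jacob, F. L. Schwenninger, H. Zwart: On continuity of solutions for parabolic control systems and input-to-state stability. J. Differential Equations 266 (2019), 6284--6306.

\bibitem{JoNi} F. John, L. Nirenberg: On functions of bounded mean oscillation. Comm. Pure Appl. Math. 14 (1961), 415--426.

\bibitem{Ka} I. Karafyllis: On the relation of IOS-gains and asymptotic gains for linear systems. arXiv:2001.06636.

\bibitem{LaPh} P. D. Lax, R. S. Phillips: Scattering theory. Academic Press, 1967.

\bibitem{MiWi} A. Mironchenko, F. Wirth: Characterizations of input-to-state stability for infinite-dimensional systems. IEEE Trans. Automat. Control 63 (2018), 1692--1707.

\bibitem{MuVr} V. M\"uller, J. Vr\v{s}ovsk\'y: Orbits of linear operators tending to infinity. Rocky Mountain J. Math. 39 (2009), 219--230.

\bibitem{NaSc} R. Nabiullin, F. L. Schwenninger: Strong input-to-state stability for infinite dimensional linear systems. arXiv:1708.07482.

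\bibitem{Sc} J. Schmid: Weak input-to-state stability: characterizations and counterexamples. arXiv:1807.08950.

\bibitem{SoWa} E. D. Sontag, Y. Wang: New characterizations of input-to-state stability. IEEE Trans. Automat. Control 41 (1996), 1283--1294.

\bibitem{Wy} A. Wynn: $\alpha$-admissibility of the right-shift semigroup on $L^2(\R_+)$. arXiv:0904.4322.

\bibitem{Zw} H. Zwart: Sufficient conditions for admissibility. Systems Control Lett. 54 (2005), 973--979.

\end{thebibliography}
\end{small}

\end{document}
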